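# A short proof of strong convergence of the subgradient extragradient implicit rule for monotone bilevel equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** He et al. (J. Inequal. Appl. 2021:146) gave two strongly convergent algorithms for a strongly monotone equilibrium problem in a Hilbert space. Its constraints are a monotone equilibrium problem, a general system of variational inequalities, and fixed point problems for countably many nonexpansive mappings and an asymptotically nonexpansive mapping $T$. We give a short proof of both convergence theorems, based on one descent inequality and one subsequence. As in their argument, the constraints are consistent, and the bifunctions are jointly weakly continuous, convex in the second variable and of Lipschitz type. The weights and step sizes satisfy their conditions, and each auxiliary half-space contains the underlying convex set. An example shows that this last requirement cannot be omitted. Several of their hypotheses turn out to be unnecessary, including $T^kx^k-T^{k+1}x^k\to0$ and the summability of the asymptotic constants of $T$.

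**MSC:** 47H09; 47H10; 47J20; 47J25

**Keywords:** Bilevel equilibrium problem; Subgradient extragradient method; General system of variational inequalities; Asymptotically nonexpansive mapping; $W$-mapping

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, let $C\subset\mathcal H$ be nonempty, closed and convex, and let $P_C$ be the projection onto $C$. We write $\mathrm{Fix}(S)$ for the set of fixed points of a mapping $S$. A mapping $T:\mathcal H\to C$ is *asymptotically nonexpansive* with constants $\theta_k\ge0$ if $\theta_k\to0$ and
$$\|T^kx-T^ky\|\le(1+\theta_k)\|x-y\|\qquad\forall x,y\in\mathcal H,\ k\ge1 .$$
For a bifunction $\Phi$, the equilibrium problem $\mathrm{EP}(C,\Phi)$ asks for a point of
$$\mathrm{Sol}(C,\Phi)=\{x\in C:\Phi(x,y)\ge0\ \ \forall y\in C\}.$$
Given $B_1,B_2:\mathcal H\to\mathcal H$ and $\mu_1,\mu_2>0$, the general system of variational inequalities (GSVI) is treated, following [1], as the fixed point problem for
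$$G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2).$$

Chang et al. [2] combined an equilibrium problem with a variational inequality and a countable family of nonexpansive mappings. Cai et al. [3] used an implicit rule for the GSVI together with an asymptotically nonexpansive mapping. Anh and An [4] applied the subgradient extragradient idea of Censor et al. [5] to bilevel equilibrium problems. Other bilevel schemes appear in [6, 7].

He et al. [8] brought these constraints together. For nonexpansive mappings $T_i:C\to C$ and a strongly monotone bifunction $\Psi$, they considered $\mathrm{EP}(\Omega,\Psi)$ with
$$\Omega=\mathrm{Fix}(T)\cap\bigcap_{i\ge1}\mathrm{Fix}(T_i)\cap\mathrm{Fix}(G)\cap\mathrm{Sol}(C,\Phi).\tag{1.1}$$
Their main result, [8, Theorem 3.1], states that Algorithm 2.1 below converges in norm to the solution. Its proof has six steps and 54 numbered formulas. It obtains boundedness from an auxiliary proximal sequence, derives the residual estimates in several rounds, and ends with demiclosedness, Opial's property and the two-case argument of Maingé [9]. We know of no other proof of this theorem.

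In this paper we reprove it, and [8, Theorem 3.2], under a subset of the hypotheses used there. Section 2 lists them. Three observations shorten the argument.

- A single descent inequality controls all the residuals of an iteration.
- It suffices to read that inequality along one subsequence, on which the error tends to its upper limit. No prior bound on the iterates and no case distinction is needed.
- The hypotheses of [8] on $\Psi$ already force closed bounded subsets of $C$ to be compact, so all limits can be taken in norm.

The convergence proof uses no result of [8]. Ky Fan's inequality is invoked only for the existence of the solution, which [8] takes for granted.

## 2 Preliminaries

We begin with two standard facts.

**Lemma 2.1.** *(i) If $m=\sum_i\lambda_ip_i$ is a finite convex combination and $q\in\mathcal H$, then*
$$\|m-q\|^2+\sum_i\lambda_i\|p_i-m\|^2=\sum_i\lambda_i\|p_i-q\|^2.\tag{2.1}$$
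*(ii) Let $E\subset\mathcal H$ be convex and let $g:E\to\mathbb R\cup\{+\infty\}$ be proper and convex. If $p$ minimizes $g+\frac12\|\cdot-x\|^2$ over $E$, then for all $v\in E$*
$$\|p-v\|^2+\|p-x\|^2-\|x-v\|^2=2\langle x-p,v-p\rangle\le2[g(v)-g(p)].\tag{2.2}$$

*Proof.* For (i), expand $\|(p_i-m)+(m-q)\|^2$ and average. For (ii), compare $p$ with $p+t(v-p)$, use the convexity of $g$, divide by $t$ and let $t\downarrow0$. ∎

The next lemma is a discrete analogue of the fluctuation lemma of [10]. It is related to the subsequence lemmas of Maingé [9] and of Saejung and Yotkaew [11].

**Lemma 2.2.** *Let $\Gamma_k\ge0$, $\sigma_k>0$, $\sum_k\sigma_k=\infty$ and $\bar\Gamma=\limsup_k\Gamma_k\in[0,\infty]$. There is an infinite set $K$ of indices along which*
$$\Gamma_{k+1}\to\bar\Gamma\qquad\text{and}\qquad\liminf\frac{\Gamma_{k+1}-\Gamma_k}{\sigma_k}\ge0 .$$

*Proof.* Given $t<\bar\Gamma$, $\eta>0$ and $n$, some $k\ge n$ satisfies $\Gamma_{k+1}>\max\{t,\Gamma_k-\eta\sigma_k\}$. Otherwise induction would give $\Gamma_{k+1}\le\max\{t,\Gamma_n-\eta\sum_{j=n}^k\sigma_j\}$ for all $k\ge n$, and hence $\bar\Gamma\le t$. Choose such indices successively, with $t\uparrow\bar\Gamma$ and $\eta\downarrow0$. ∎

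**Definition 2.1** (see [12]). For nonexpansive mappings $T_i:C\to C$ and numbers $\zeta_i\in(0,1)$, put
$$U_{k,k+1}=I,\qquad U_{k,i}=\zeta_iT_iU_{k,i+1}+(1-\zeta_i)I\quad(1\le i\le k),\qquad W_k=U_{k,1}.$$
Each $U_{k,i}$ is a nonexpansive self-mapping of $C$ and fixes every common fixed point of the $T_i$.

The following fact takes the place of the limit mapping constructed in [12].

**Lemma 2.3.** *Suppose that the $T_i$ have a common fixed point $q$. If $x\in C$ and $W_kx\to x$ along a subsequence, then $T_ix=x$ for all $i$.*

*Proof.* Put $d_{k,i}=\|x-q\|^2-\|U_{k,i}x-q\|^2\ge0$. Applying (2.1) to the definition of $U_{k,i}x$ gives
$$d_{k,i}\ge\zeta_id_{k,i+1}+(1-\zeta_i)\|U_{k,i}x-x\|^2\qquad(i\le k).$$
Along the subsequence $d_{k,1}\to0$. By induction on $i$, $d_{k,i}\to0$ and $U_{k,i}x\to x$ for every $i$. In the limit, the definition of $U_{k,i}x$ reads $x=\zeta_iT_ix+(1-\zeta_i)x$. ∎

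From now on $T$, $T_i$ and $W_k$ are as above. For $j=1,2$ we assume that $\langle B_jx-B_jy,x-y\rangle\ge a_j\|B_jx-B_jy\|^2$ on $\mathcal H$ and that $0<\mu_j<2a_j$. Expanding the square shows that $I-\mu_jB_j$ is nonexpansive, and therefore so is $G$.

The sequences $\varepsilon_k,\beta_k,\gamma_k,\delta_k\in(0,1)$ and $\alpha_k,s_k>0$ satisfy the following conditions, where $c_1,c_2$ are the constants in $(\Phi_2)$ below.

- **(H1)** $\beta_k+\gamma_k+\delta_k=1$, $\liminf\beta_k>0$ and $\liminf\delta_k>0$.
- **(H2)** $\liminf\gamma_k>0$ and $0<\liminf\varepsilon_k\le\limsup\varepsilon_k<1$.
- **(H3)** $s_k\to0$, $\sum_ks_k=\infty$ and $\theta_k/s_k\to0$.
- **(H4)** $0<\underline\alpha\le\alpha_k\le\overline\alpha<\min\{\frac1{2c_1},\frac1{2c_2}\}$.

**Algorithm 2.1** ([8, Algorithm 2.1]). Start from $x^1\in C$. Given $x^k$, proceed as follows.

*Step 1.* Find
$$u^k=\varepsilon_kx^k+(1-\varepsilon_k)W_ku^k,\qquad y^k=\operatorname*{argmin}_{y\in C}\Big\{\alpha_k\Phi(u^k,y)+\tfrac12\|y-u^k\|^2\Big\}.$$

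*Step 2.* Take a subgradient $w^k$ of $\Phi(u^k,\cdot)$ at $y^k$ such that
$$C\subset C_k:=\{v\in\mathcal H:\langle u^k-\alpha_kw^k-y^k,v-y^k\rangle\le0\},$$
and find
$$z^k=\operatorname*{argmin}_{z\in C_k}\Big\{\alpha_k\Phi(y^k,z)+\tfrac12\|z-u^k\|^2\Big\}.$$

*Step 3.* Find $\varrho^k=\beta_kx^k+\gamma_kG\varrho^k+\delta_kT^kz^k$.

*Step 4.* Set
$$x^{k+1}=\operatorname*{argmin}_{t\in C}\Big\{s_k\Psi(\varrho^k,t)+\tfrac12\|t-\varrho^k\|^2\Big\}.$$

The points $u^k$ and $\varrho^k$ are the fixed points of contractions of $C$. The inclusion $C\subset C_k$ says that $w^k$ is a subgradient appearing in the optimality condition for $y^k$. Such a subgradient exists, for example, when $\Phi(u^k,\cdot)$ is convex, finite and continuous on $\mathcal H$.

The bifunctions $\Phi:\mathcal H\times\mathcal H\to\mathbb R\cup\{+\infty\}$ and $\Psi:C\times C\to\mathbb R\cup\{+\infty\}$ satisfy $\Phi(x,x)=\Psi(x,x)=0$ for $x\in C$ and are convex in the second variable. Both are *jointly weakly continuous* on $C\times C$: if $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ weakly in $C$, then their values at $(x_n,y_n)$ tend to their values at $(x,y)$. We also assume the following, with constants $c_1,c_2,\nu>0$ and $\Upsilon\ge0$.

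- **$(\Phi_1)$** The set $\Omega$ in (1.1) is nonempty.
- **$(\Phi_2)$** For $x,y\in C$ and $z\in\mathcal H$, we have $\Phi(x,y)+\Phi(y,x)\le0$ and
$$\Phi(x,z)\le\Phi(x,y)+\Phi(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$
- **$(\Psi_1)$** $\Psi(x,y)+\Psi(y,x)\le-\nu\|x-y\|^2$ for $x,y\in C$.
- **$(\Psi_2)$** $\Psi(x,z)\le\Psi(x,y)+\Psi(y,z)+\Upsilon\|x-y\|\|y-z\|$ for $x,y,z\in C$.

Monotonicity makes both bifunctions finite on $C\times C$. We refer to all the assumptions on the mappings, parameters and bifunctions as the *standing assumptions*.

**Remark 2.1.** The standing assumptions hold in the setting of [8]. Instead of $(\Psi_2)$, it is assumed there that
$$\Psi(x,y)+\Psi(y,z)\ge\Psi(x,z)+\sum_{i=1}^m\langle\bar\Psi_i(x,y),\hat\psi_i(y,z)\rangle,$$
with conditions that give $\|\bar\Psi_i(x,y)\|\le\bar L_i\|x-y\|$ and $\|\hat\psi_i(y,z)\|\le\hat L_i\|y-z\|$. By the Cauchy–Schwarz inequality, this implies $(\Psi_2)$ with $\Upsilon=\sum_i\bar L_i\hat L_i$.

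We have also made explicit four conventions that the proof in [8] uses: convexity in the second variable, the range $z\in\mathcal H$ in $(\Phi_2)$, the strict outer inequalities in (H4), and the inclusion $C\subset C_k$. Example 4.1 shows that the theorem is false without this inclusion.

**Proposition 2.1.** *Under the standing assumptions, every bounded sequence in $C$ has a norm convergent subsequence. Moreover, for each $q\in C$ there is $m\ge0$ such that*
$$\Psi(q,x)\ge-m(1+\|x-q\|)\qquad\forall x\in C.\tag{2.3}$$

*Proof.* A bounded sequence in $C$ has a subsequence $v_n\rightharpoonup v\in C$. Then
$$\nu\|v_n-v\|^2\le-\Psi(v_n,v)-\Psi(v,v_n)\to0 .$$
Consequently $\{x\in C:\|x-q\|\le1\}$ is compact, and $\Psi(q,\cdot)\ge-m$ on it for some $m\ge0$. For $\|x-q\|>1$, convexity and $\Psi(q,q)=0$ give $\Psi(q,x)\ge-m\|x-q\|$. ∎

For completeness we check that the problem has a solution, by the classical arguments of [13, 14]. We use Ky Fan's inequality [15] in the following form. If $E\subset\mathcal H$ is nonempty, compact and convex, and $F:E\times E\to\mathbb R$ is continuous, convex in the second variable and zero on the diagonal, then $\mathrm{Sol}(E,F)\ne\emptyset$.

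**Proposition 2.2.** *Under the standing assumptions, $\mathrm{EP}(\Omega,\Psi)$ has exactly one solution.*

*Proof.* The set $\Omega$ is closed by continuity. To see that it is convex, let $S$ be one of $T,G,T_i$, and let $p=\lambda_1p_1+\lambda_2p_2$ be a convex combination of fixed points of $S$. By (2.1) with $q=S^np$,
$$\|p-S^np\|^2\le\big((1+\theta_n)^2-1\big)\sum_j\lambda_j\|p_j-p\|^2\to0,$$
so $Sp=p$. Also, $\mathrm{Sol}(C,\Phi)$ equals the convex set $\{x\in C:\Phi(y,x)\le0\ \forall y\in C\}$. One inclusion is monotonicity. For the other, let $y\in C$ and $y_t=x+t(y-x)$. Then $0\le(1-t)\Phi(y_t,x)+t\Phi(y_t,y)\le t\Phi(y_t,y)$, and we divide by $t$ and let $t\downarrow0$.

Fix $q\in\Omega$. Ky Fan's inequality gives a solution $q_n$ on the compact convex set $\{x\in\Omega:\|x-q\|\le n\}$. Since $\nu\|q_n-q\|^2+\Psi(q,q_n)\le-\Psi(q_n,q)\le0$, the sequence $(q_n)$ is bounded by (2.3). Any of its cluster points solves $\mathrm{EP}(\Omega,\Psi)$. Uniqueness follows from $(\Psi_1)$. ∎

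## 3 Main results

**Theorem 3.1.** *Under the standing assumptions, every sequence $\{x^k\}$ generated by Algorithm 2.1 converges in norm to the unique solution $x^*$ of $\mathrm{EP}(\Omega,\Psi)$.*

*Proof.* Put
$$D(v)=\|v-x^*\|^2,\quad\Gamma_k=D(x^k),\quad h(v)=\nu D(v)+2\Psi(x^*,v),\quad\kappa_k=(1+\theta_k)^2,\quad\sigma_k=s_k/\kappa_k .$$
By (H3), $\sigma_k\to0$ and $\sum_k\sigma_k=\infty$. By (2.3), $h$ has bounded sublevel sets, and $h\ge-M$ on $C$ for some $M$. Let $r_k$ be the diameter of the set of points occurring in the $k$th iteration,
$$\Delta_k=\{x^k,\ u^k,\ W_ku^k,\ y^k,\ z^k,\ T^kz^k,\ \varrho^k,\ G\varrho^k,\ x^{k+1}\}.$$

**Step 1.** We show that there is $c>0$ such that, for all large $k$,
$$\Gamma_{k+1}-\Gamma_k+c\,r_k^2+\sigma_kh(x^{k+1})\le0.\tag{3.1}$$

Let $b\in(0,\frac12]$ be a common lower bound for $1-\varepsilon_k$, $\varepsilon_k$, $\beta_k$, $\gamma_k$, $\delta_k$, $1-2\alpha_kc_1$ and $1-2\alpha_kc_2$. We omit the index $k$ from points and scalars, and write $x^+=x^{k+1}$.

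*The point $u$.* Identity (2.1) and $D(W_ku)\le D(u)$ give
$$D(u)+b\big(\|x-u\|^2+\|W_ku-u\|^2\big)\le D(x).\tag{3.2}$$

*The point $z$.* This is the usual subgradient extragradient estimate (cf. [4, 5, 8]). Since $x^*\in C_k$ and $\Phi(y,x^*)\le-\Phi(x^*,y)\le0$, inequality (2.2) gives
$$D(z)+\|u-z\|^2\le D(u)-2\alpha\Phi(y,z).$$
Using in turn $(\Phi_2)$, the subgradient inequality and $z\in C_k$, we get
$$-\alpha\big[\Phi(y,z)+c_1\|u-y\|^2+c_2\|y-z\|^2\big]\le\alpha[\Phi(u,y)-\Phi(u,z)]\le\alpha\langle w,y-z\rangle\le\langle u-y,y-z\rangle .$$
As $2\langle u-y,y-z\rangle=\|u-z\|^2-\|u-y\|^2-\|y-z\|^2$, it follows that
$$D(z)+b\big(\|u-y\|^2+\|y-z\|^2\big)\le D(u).\tag{3.3}$$

*The point $\varrho$.* Identity (2.1), with $D(G\varrho)\le D(\varrho)$ and $D(T^kz)\le\kappa D(z)$, gives
$$(1-\gamma)D(\varrho)+b\big(\|x-\varrho\|^2+\|G\varrho-\varrho\|^2+\|T^kz-\varrho\|^2\big)\le\kappa\big[\beta D(x)+\delta D(z)\big].\tag{3.4}$$
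Insert (3.2) and (3.3), and divide by $1-\gamma=\beta+\delta<1$. This yields
$$D(\varrho)+b^2R\le\kappa D(x),\tag{3.5}$$
where $R$ is the sum of the seven squares in parentheses in (3.2)–(3.4).

*The point $x^+$.* By (2.2), followed by $(\Psi_2)$ and $(\Psi_1)$,
$$\begin{aligned}
D(x^+)+\|x^+-\varrho\|^2&\le D(\varrho)+2s\big[\Psi(\varrho,x^*)-\Psi(\varrho,x^+)\big]\\
&\le D(\varrho)+2s\Psi(x^+,x^*)+2s\Upsilon\|x^+-\varrho\|\|x^+-x^*\|\\
&\le D(\varrho)-s\,h(x^+)-(\nu s-2\Upsilon^2s^2)D(x^+)+\tfrac12\|x^+-\varrho\|^2 .
\end{aligned}$$
For large $k$, (H3) gives $\kappa\le1+\nu s-2\Upsilon^2s^2$ and $\kappa\le2$. Together with (3.5), this shows that
$$\kappa D(x^+)+b^2\big(R+\|x^+-\varrho\|^2\big)+s\,h(x^+)\le\kappa D(x).$$
The eight segments whose squared lengths occur in the parentheses connect all the points of $\Delta_k$. Hence $r_k^2\le8(R+\|x^+-\varrho\|^2)$, and division by $\kappa$ gives (3.1) with $c=b^2/16$.

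**Step 2.** We find a subsequence along which two consecutive iterations shrink to a point.

Take $\bar\Gamma=\limsup\Gamma_k$ and $K$ from Lemma 2.2. From here on, limits are taken along $K$. Dividing (3.1) by $\sigma_k$ gives $\limsup h(x^{k+1})\le0$. So $(x^{k+1})_{k\in K}$ is bounded, and by Proposition 2.1 we may assume that $x^{k+1}\to\hat x\in C$. Then
$$\bar\Gamma=D(\hat x)<\infty,\qquad h(\hat x)\le0.\tag{3.6}$$
Adding (3.1) at the indices $k-1$ and $k$, we obtain
$$c\,(r_{k-1}^2+r_k^2)\le\Gamma_{k-1}-\Gamma_{k+1}+M(\sigma_{k-1}+\sigma_k).$$
Since $\limsup\Gamma_{k-1}\le\bar\Gamma=\lim\Gamma_{k+1}$, both $r_{k-1}$ and $r_k$ tend to $0$. The sets $\Delta_{k-1}$ and $\Delta_k$ share the point $x^k$, so all their points converge to $\hat x$.

**Step 3.** We show that $\hat x\in\Omega$, and conclude.

The mappings $G$, $W_k$ and $T^k$ have a common Lipschitz constant. Step 2 therefore gives
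$$G\hat x=\hat x,\qquad W_k\hat x\to\hat x,\qquad T^{k-1}\hat x\to\hat x,\qquad T^k\hat x\to\hat x .$$
By Lemma 2.3, $T_i\hat x=\hat x$ for all $i$. Also $T\hat x=\lim T(T^{k-1}\hat x)=\hat x$. For $v\in C$, inequality (2.2) applied to $y^k$ gives
$$\Phi(u^k,v)-\Phi(u^k,y^k)\ge\alpha_k^{-1}\langle u^k-y^k,v-y^k\rangle\to0,$$
so $\Phi(\hat x,v)\ge0$. Thus $\hat x\in\Omega$, and hence $\Psi(x^*,\hat x)\ge0$. Now (3.6) yields $\nu\bar\Gamma\le h(\hat x)\le0$. Therefore the whole sequence $\Gamma_k$ tends to $0$. ∎

The second algorithm of [8] is covered by the same argument.

**Algorithm 3.1** ([8, Algorithm 3.1]). Proceed as in Algorithm 2.1, but define $u^k$ and $\varrho^k$ by
$$u^k=\varepsilon_kx^k+(1-\varepsilon_k)W_kx^k,\qquad\varrho^k=\beta_ku^k+\gamma_kG\varrho^k+\delta_kT^kz^k .$$

**Theorem 3.2.** *Under the standing assumptions, every sequence generated by Algorithm 3.1 converges in norm to the unique solution of $\mathrm{EP}(\Omega,\Psi)$.*

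*Proof.* Replace $W_ku^k$ by $W_kx^k$ in $\Delta_k$. By (2.1), inequality (3.2) holds with $W_kx$ in place of $W_ku$. Since $D(u)\le D(x)$, inequality (3.4) holds with $\|u-\varrho\|$ in place of $\|x-\varrho\|$. The eight segments still connect $\Delta_k$, and the rest of the proof is unchanged. ∎

**Remark 3.1.** We compare these results with those of [8].

(i) By Remark 2.1, Theorems 3.1 and 3.2 contain [8, Theorems 3.1 and 3.2]. The following hypotheses of [8] are not needed:

- $T^kx^k-T^{k+1}x^k\to0$;
- $\sum_k\theta_k<\infty$;
- the convergence of $\{\alpha_k\}$, and $\sup_i\zeta_i<1$;
- the step size restriction (H5) and the growth condition $(\Psi_3)$ of that paper.

(ii) Recovering a fixed point of $T$ from two consecutive powers is a familiar device; see Schu [16]. It is available here because the subsequence realizes the upper limit of $\Gamma_k$, which forces the preceding iteration to have a small residual too.

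(iii) Identity (2.1) gives the term $\|G\varrho-\varrho\|^2$ directly. The separate estimates for $B_1$ and $B_2$ in [8, (3.22)–(3.29)] are therefore unnecessary, and $G$ could be any nonexpansive mapping into $C$.

(iv) Proposition 2.1 also shows a limit on the scope of both [8] and this paper. The hypotheses on $\Psi$ cannot hold when $C$ contains a ball of an infinite-dimensional space.

## 4 Applications and examples

Let $A:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz with $L>0$, and put $\Phi(x,y)=\langle Ax,y-x\rangle$. Then $\mathrm{Sol}(C,\Phi)$ is the solution set $\mathrm{VI}(C,A)$ of the variational inequality for $A$. In both algorithms
$$w^k=Au^k,\qquad y^k=P_C(u^k-\alpha_kAu^k),\qquad z^k=P_{C_k}(u^k-\alpha_kAy^k),$$
and $C\subset C_k$ holds automatically.

**Theorem 4.1.** *Let $A$ and $\Phi$ be as above. Suppose that $\Omega\neq\emptyset$, and that the standing assumptions on $T$, $T_i$, $G$, $\Psi$ and the parameters hold with $c_1=c_2=L/2$. Then both algorithms converge in norm to the unique solution of $\mathrm{EP}(\Omega,\Psi)$.*

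*Proof.* Condition $(\Phi_2)$ follows from the monotonicity of $A$ and the identity
$$\Phi(x,z)-\Phi(x,y)-\Phi(y,z)=\langle Ax-Ay,z-y\rangle .$$
The proof of Proposition 2.1 uses only $\Psi$, and shows that weakly convergent sequences in $C$ converge in norm. So $\Phi$ is jointly weakly continuous on $C\times C$, and Theorems 3.1 and 3.2 apply. ∎

This contains [8, Theorems 4.1 and 4.2], without their assumption that $A$ is weak-to-strong continuous.

The algorithms in [8] are displayed with an unspecified subgradient $w^k$, while the proof there takes it from the optimality condition for $y^k$. The following example shows that this choice matters.

**Example 4.1.** Let $C$ be the closed unit disc in $\mathbb R^2$, let $J$ be the rotation through $\pi/2$, and let $f(v)=\max\{\|v\|-1,0\}$. Take $T=P_C$, $T_i=I$, $B_1=B_2=0$ and
$$\Phi(x,y)=\langle Jx,y-x\rangle+f(y)-f(x),\qquad\Psi(x,y)=\langle x,y-x\rangle .$$
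Then $c_1=c_2=\frac12$, $\nu=\Upsilon=1$, $\theta_k=0$ and $\Omega=\{0\}$. Choose
$$\alpha_k=\varepsilon_k=\gamma_k=\zeta_k=\tfrac12,\qquad\beta_k=\tfrac1{200},\qquad\delta_k=\tfrac{99}{200},\qquad s_k=\tfrac1{100k}.$$
These data satisfy the standing assumptions and the additional hypotheses of [8].

Suppose that $\|x^k\|\ge0.9$. Then $u^k=x^k$ and $x^k-\frac12Jx^k=\ell y^k$, where $\|y^k\|=1$ and $\ell=\frac{\sqrt5}2\|x^k\|\in(1,\frac32)$. The vector $w^k=Jx^k+y^k$ is a subgradient of $\Phi(u^k,\cdot)$ at $y^k$. It gives $u^k-\alpha_kw^k-y^k=(\ell-\frac32)y^k$, so
$$C_k=\{v:\langle y^k,v\rangle\ge1\},$$
which does not contain $C$. With this choice $\|z^k\|\ge1$, and hence $\|T^kz^k\|=1$. Since $\varrho^k=0.01x^k+0.99\,T^kz^k$ and $x^{k+1}=(1-s_k)\varrho^k$, we obtain
$$\|x^{k+1}\|\ge0.99\cdot0.98>0.9 .$$
Starting from $\|x^1\|=1$, the iterates therefore stay away from the solution $0$.

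## 5 Conclusions

Under the assumptions of Section 2, the strong convergence of both algorithms of He et al. follows from the descent inequality (3.1), read along the subsequence of Lemma 2.2. The same subsequence gives boundedness, vanishing residuals and the identification of the limit. The argument also removes the asymptotic regularity hypothesis on $T$ and the summability of $\{\theta_k\}$. The requirement $C\subset C_k$ has to be kept.
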